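# Kriging Multivariate Spatial-Temporal Data beyond the Network Resolution with Drifting Loading Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models for multivariate spatial-temporal data borrow strength across variables and time. With static loading functions, however, their kriging error cannot fall below a floor set by the spacing of the stations. We show that an unobserved drift of the loading functions can remove this floor, depending on the arithmetic of the station coordinates. We assume a periodic domain, generic loading functions of Hölder order $\kappa>1$, no more spatial than variable factors, a long record, and a network that is nearly uniform at one fixed scale.

When the displacements fill the domain, we determine the order of the minimax kriging risk of every such fixed network, over spatially uncorrelated nuggets with a second-moment bound on their spectral norm. As the effective noise level vanishes, consistent kriging is possible if and only if the differences between stations generate a dense subgroup of the domain. A regular grid never qualifies, but the same grid with one generically placed extra station does.

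For growing networks with site-independent sub-Gaussian nuggets, $n$ random sites attain the minimax rate for known displacements once the displacements fill a square whose side exceeds the spacing by a root-logarithmic factor. A grid keeps the floor $n^{-\kappa}$. A sieve least squares estimator attains these rates. Its computation is not studied here.

## 1 Introduction

Environmental monitoring networks record more variables every year, while their stations remain few. An air quality agency, for example, can add an instrument or extend a record far more cheaply than it can open a site. Its data form an array with $n$ locations, $p$ variables and $T$ time points, and a main use of the array is prediction where there is no station. This raises a basic question: can variables and time substitute for stations?

Chen, Yun, Chen and Yao (2020) model all three dimensions jointly through the signal $BX_t'a(s)$. Here $B$ is a variable loading matrix, $X_t$ is a small latent matrix, and $a$ is a vector of unknown smooth loading functions. Their kriging bound contains a sieve error that no length of record removes. Their simulations agree: with $p=10$ and $n=50$, quadrupling $T$ moves the spatial prediction error from $0.486$ to $0.470$, whereas quadrupling $n$ brings it to $0.015$. They name time-varying loadings, better spatial prediction and one-step estimation of the loading functions as directions for further work.

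In this paper we let the loading functions drift, so that the signal is $BX_t'a(s+v_t)$ with unknown displacements $v_t$. Fixed stations then see many parts of the pattern $a$, but we are not told which parts. We determine when this information can be assembled, and how accurately.

### 1.1 Related works

Kriging with latent loading functions was developed by Huang, Yao and Zhang (2016) for one variable and by Chen et al. (2020) for many. For functional data, Cai and Yuan (2011) show that a common design has a discretization floor, and that known, independently drawn designs do not. Our design is common to all times, and the variation comes from the latent process.

Transported fields go back to Taylor (1938) and Cox and Isham (1988); see Lee and Stein (2026) for recent Gaussian process methods. Christensen and Amemiya (2001) use spatially shifted factors. Rowley and Marsden (2000) compute empirical orthogonal functions in a moving frame, which is the representation used here. These works do not give minimax rates for kriging.

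In one dimension, Bigot and Gendre (2013) obtain minimax rates for shifted scalar curves on a regular grid at a fixed noise level. In imaging, super-resolution with unknown offsets has been studied in finite-dimensional models, through Cramér–Rao bounds (Robinson and Milanfar, 2006) and subspace methods (Vandewalle et al., 2007).

Regular sampling is known to create ambiguities. Anderson and King (2000) describe one in astrometry, and Bendory et al. (2020) prove one for discrete shifts and equally spaced samples. Ben-Ezra, Lin and Wilburn (2007) propose aperiodic detectors for super-resolution. Closest in spirit is Fannjiang (2018), who characterizes the ambiguities of raster scans in discrete blind ptychography and removes them by perturbing the scan. That is a uniqueness theorem for a different model. Johnstone and Raimondo (2004) show that Diophantine approximation governs minimax rates in boxcar deconvolution, where the operator is linear and known.

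### 1.2 Contribution

All results assume a periodic domain, generic $\kappa$-smooth loading functions with $\kappa>1$, no more spatial than variable factors, a sufficiently long record and a coarsely uniform network.

First, we prove a nonlinear stability theorem. When the displacements fill the domain, it bounds the error everywhere by the error at the stations, through one explicit function of the station coordinates. Its constants do not depend on the network. The main tool is an inequality of Korn type that remains valid however close the network is to a lattice.

Second, in the same setting this function gives the order of the minimax risk of each fixed network, over a class of nuggets with arbitrary within-site dependence. We deduce a necessary and sufficient condition for consistency. For a grid with $j$ generic extra stations, the risk at noise level $\tau$ is $\tau^{2\kappa j/(\kappa j+2)+o(1)}$, and no placement of these stations gives a better exponent.

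Third, for growing networks and sub-Gaussian nuggets, we find the minimax rates of random and gridded networks, allowing small displacements. The two rates can differ by any power of $n$. To our knowledge, these are the first nonparametric minimax rates for recovering a field below the sampling resolution from unknown translations.

### 1.3 Notation and Organization

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|A\|_2$ and $\|A\|_{\min}$ for the largest and smallest singular values of a matrix. The domain is $\mathcal S=\mathbb R^2/\mathbb Z^2$, and $|v|$ is the distance from $v\in\mathcal S$ to $0$. The empirical measure of the sites $s_1,\dots,s_n$ is $\mu$. The norms of $L^2(\mathcal S)$ and $L^2(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_n$. For $k\in\mathbb Z^2$, let $e_k(s)=\exp(2\pi\mathrm i\,k\cdot s)$ and $\hat f_k=\int f\bar e_k$. The Hölder space is $C^\kappa$; for integer $\kappa$, its derivatives of order $\kappa-1$ are Lipschitz. The $q$-grid is $q^{-1}\mathbb Z^2/\mathbb Z^2$.

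Section 2 introduces the model. Sections 3 and 4 define the estimator and the predictor. Section 5 states the results and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 The dependence structure across variables, space and time

Consider the $p$-dimensional process
$$
y_t(s)=\lambda\,\xi_t(s)+\varepsilon_t(s),\qquad \xi_t(s)=BX_t'\,a(s+v_t),\qquad t=1,\dots,T. \tag{2.1}
$$
Here $B$ is $p\times r$ with $B'B=I_r$, $X_t$ is $d\times r$, $a:\mathcal S\to\mathbb R^d$ and $v_t\in\mathcal S$. The term $\varepsilon_t(s)$ is the nugget. The scalar $\lambda$ is the factor strength, which corresponds to $\lambda^2=p^{1-\gamma}$ in Chen et al. (2020).

We treat $a$, $B$, $X_t$ and $v_t$ as unknown parameters. Random latent dynamics independent of the nugget are covered by conditioning. Taking $v_t\equiv0$ gives the static model. Taking $p=d=r=1$ gives multi-frame imaging with unknown offsets and gains.

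### 2.2 Discrete sample observations

We observe $y_t(s_i)$ for $i\le n$ and $t\le T$.

In the static model, divide $\mathcal S$ into between $2n$ and $8n$ equal squares. At least half contain no site. Adding a smooth bump of height $cn^{-\kappa/2}$ to $a$ on each of these squares keeps $a$ in a Hölder ball and leaves the data unchanged. The worst-case squared kriging error is therefore at least of order $n^{-\kappa}$, for all $p$ and $T$.

Drift exposes these bumps, but it creates another ambiguity. Suppose $e_k$ takes the same value at every site. A warp of $a$ at frequency $k$ then moves all sampled points by the same amount, and a change of $v_t$ cancels it. To measure how nearly this happens, define
$$
\mu_k=\frac1n\sum_{i=1}^n e_k(s_i),\qquad g_k=1-|\mu_k|^2,\qquad
\Omega(x)=\sup_{k\ne0}\ \min\Big\{|k|^{-2\kappa},\ \frac{x}{g_k}\Big\}, \tag{2.2}
$$
with $x/0=\infty$. For $x,z>0$,
$$
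\min(x,1)\le\Omega(x)\le1,\qquad \Omega(z)\le\max(1,z/x)\,\Omega(x). \tag{2.3}
$$

## 3 Estimation

Let $\mathcal A$ be the class of loading functions in Assumption 5.1 below. For $b\in\mathcal A$, let $\mathcal F_b$ be the set of fields $(BX_t'b(\cdot+v_t))_{t\le T}$ with $B'B=I_r$ and unrestricted $X_t$ and $v_t$. Let $\mathcal A_\zeta\subset\mathcal A$ be a smallest $\zeta$-net in the supremum norm. We estimate all components in one step:
$$
(\hat a,\hat\xi)\in\operatorname*{arg\,min}_{b\in\mathcal A_\zeta,\ f\in\mathcal F_b}\ \sum_{i,t}|y_t(s_i)-\lambda f_t(s_i)|^2. \tag{3.1}
$$
The minimum exists because the criterion is coercive in the $X_t$ by Lemma A.2. Each $\mathcal F_b$ is a cone, so for given $\zeta$ the fitted signal $\lambda\hat\xi$ does not require knowledge of $\lambda$.

## 4 Prediction

At a new location $s_0$, the predictor is $\hat\xi_t(s_0)=\hat B\hat X_t'\hat a(s_0+\hat v_t)$. We distinguish the kriging error from the error at the stations:
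$$
\mathcal D^2(\xi,\tilde\xi)=\frac1T\sum_t\|\xi_t-\tilde\xi_t\|^2,\qquad
\mathcal D_n^2(\xi,\tilde\xi)=\frac1T\sum_t\|\xi_t-\tilde\xi_t\|_n^2 .
$$
The fields considered below have size of order one, so these are relative errors.

## 5 Asymptotic properties

The ranks $d$ and $r$ are fixed and known. Constants $c,C>0$ depend only on the ranks and on the fixed quantities in Assumptions 5.1 and 5.2. They do not depend on $n,p,T,\lambda,\delta,M$, the noise level or the sites.

**Assumption 5.1. Loading functions.** Fix $\kappa>1$. The class $\mathcal A$ consists of all $a$ with $\|a\|_{C^\kappa}\le L$ that satisfy
$$
\|x'a(\cdot+v)-y'a\|\ge c_0\,(|x-y|+|x||v|)\qquad(x,y\in\mathbb R^d,\ v\in\mathcal S), \tag{5.1}
$$
$$
|\langle e_lf,\tilde f\rangle|\le(1-c_0)\|f\|\|\tilde f\|\qquad(l\ne0,\ \ f,\tilde f\in\mathcal V_a), \tag{5.2}
$$
where $\mathcal V_a$ is the complex span of the functions $a_j,\partial_1a_j,\partial_2a_j$, $j\le d$. The constants $L$ and $c_0$ are such that $\mathcal A$ contains a fixed $C^\kappa$-ball around an infinitely differentiable $a^0$.

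Condition (5.1) says that, given $a$, a complete snapshot determines its amplitude and position. Condition (5.2) says that no nonzero function stays in $\mathcal V_a$ after multiplication by a plane wave. Both hold, for some $c_0$, on an open dense subset of $C^1$ (Lemma A.1).

**Assumption 5.2. Latent dynamics.** We have $d\le r\le p$. Every $v_t$ lies in $V=[-\delta/2,\delta/2)^2$, where $0<\delta\le1$. Partition $V$ into $M^2$ square cells of side $h=\delta/M$, where $M_0\le M\le\sqrt T/M_0$ and $M_0=M_0(\kappa)$ is large. For a fixed $c_1\in(0,1/10]$, every cell $Q$ satisfies
$$
\sum_{t:v_t\in Q}\|X_t\|_{\min}^2\ge\frac{c_1T}{M^2},\qquad
\sum_{t:v_t\in Q}\|X_t\|_2^2\le\frac{T}{c_1M^2}.
$$

No stationarity or mixing is required. As an example, take i.i.d. pairs $(X_t,v_t)$, with $v_t$ uniform on $V$ and $X_t$ bounded, of full rank and independent of $v_t$. Chernoff's bound gives the assumption with high probability for some $M^2\asymp T/\log T$. The case $\delta=1$ means that the displacements fill the domain.

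**Assumption 5.3. Coarse uniformity.** For every 1-Lipschitz $f$, we have $|\int f\,d\mu-\int f|\le\eta$. Here $\eta>0$ is a small constant depending only on $d,\kappa,L,c_0$.

The constant $\eta$ does not shrink with the noise, so a fixed network can qualify. A $q$-grid with $j$ arbitrary extra stations does so when $1/q+j/n\le\eta$.

**Assumption 5.4. Noise strength.** Let $E_i=(\varepsilon_1(s_i),\dots,\varepsilon_T(s_i))\in\mathbb R^{p\times T}$. One of the following holds.

(N1) The $E_i$ have mean zero, are uncorrelated across sites, and satisfy $\mathbb E\|E_i\|_2^2\le\tau^2\lambda^2T$.

(N2) The $E_i$ are independent, and $\mathbb E\exp\langle U,E_i\rangle\le\exp(\sigma^2|U|^2/2)$ for all $U\in\mathbb R^{p\times T}$.

Both conditions allow dependence over variables and time. Condition (N2) implies (N1) with $\tau^2=C\sigma^2(p+T)/(\lambda^2T)$. For $\lambda^2=p^{1-\gamma}$ this equals $C\sigma^2(p^\gamma/T+p^{\gamma-1})$. So $\tau\to0$ at a fixed nugget variance when $\gamma<1$, $p\to\infty$ and $p^\gamma/T\to0$.

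Let $\mathcal F$ be the set of fields satisfying Assumptions 5.1 and 5.2. For given sites, let $R_1$ and $R_2$ denote $\inf_{\hat\xi}\sup\mathbb E\,\mathcal D^2(\hat\xi,\xi)$. The supremum is over $\xi\in\mathcal F$ and over nuggets satisfying (N1) or (N2), respectively.

Theorem 5.5 converts a fit at the stations into a fit everywhere.

**Theorem 5.5.** *For $\xi\in\mathcal F$ with loading function $a$, and for $\tilde a\in\mathcal A$ and $\tilde\xi\in\mathcal F_{\tilde a}$, put $\Delta=\mathcal D_n^2(\xi,\tilde\xi)+h^{2\kappa}$.*

*(i) If $\delta=1$ and Assumption 5.3 holds, then*
$$
\mathcal D^2(\xi,\tilde\xi)\le C\{\Delta+\Omega(\Delta)\}.
$$

*(ii) Let the sites be independent and uniform, with $n\delta^2\ge C\log(en)$. With probability at least $1-e^{-cn\delta^2}$, Assumption 5.3 holds and all such pairs satisfy*
$$
\mathcal D^2(\xi,\tilde\xi)\le C\{\Delta+e^{-cn\delta^2}\}.
$$

*The same bounds hold for $\min_{G,\psi}\|a-G\tilde a(\cdot+\psi)\|^2$, where $G\in\mathbb R^{d\times d}$ and $\psi\in\mathcal S$.*

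The next theorem shows that $\Omega$ is also a lower bound.

**Theorem 5.6.** *Let $\delta=1$ and $h^\kappa\le\tau\le1$, and let Assumption 5.3 hold. Then*
$$
c\,\Omega(\tau^2/n)\le R_1\le C\,\Omega(\tau^2),
$$
*and (3.1) with $\zeta=\tau$ attains the upper bound. In particular, up to constants that may also depend on $n$,*
$$
R_1\asymp\sup_{k\ne0}\ \min\Big\{|k|^{-2\kappa},\ \frac{\tau^2}{1-|\mu_k|^2}\Big\}.
$$

The condition $h^\kappa\le\tau$ is the long-record requirement. It holds for large $T$ when $M^2\asymp T/\log T$ and $\tau^2\ge c/T$.

**Corollary 5.7.** *Fix a network satisfying Assumption 5.3, and let $\tau\to0$ under the conditions of Theorem 5.6.*

*(i) Let $K_*$ be the length of the shortest $k\ne0$ with $k\cdot(s_i-s_1)\in\mathbb Z$ for all $i$, with $K_*=\infty$ if there is none. Then*
$$
cK_*^{-2\kappa}\le\liminf R_1\le\limsup R_1\le CK_*^{-2\kappa}.
$$
*Hence $R_1\to0$ if and only if the differences $s_i-s_1$ generate a dense subgroup of $\mathcal S$.*

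*(ii) Suppose the network is a $q$-grid, $q\ge1$, with $j\ge1$ extra stations. For all positions of these stations, $R_1\ge c_n\tau^{2\kappa j/(\kappa j+2)}$, where $c_n>0$ may depend on $n$. For almost all positions compatible with Assumption 5.3,*
$$
R_1=\tau^{2\kappa j/(\kappa j+2)+o(1)}.
$$

One generic station therefore changes the limiting risk of a large grid from order $q^{-2\kappa}$ to zero. The exponent depends on the number of extra stations and not on the size of the grid. The case $q=1$, $j=n-1$ covers arbitrary networks up to translation.

We now allow the network to grow. Put
$$
N=\frac{n\lambda^2T}{\sigma^2},\qquad \Delta_N=\frac{p+T}{N}+N^{-\kappa/(\kappa+1)}.
$$

**Theorem 5.8.** *Suppose $h^{2\kappa}\le\Delta_N\le1$.*

*(i) For every network, $R_2\ge c\Delta_N$, even if the $v_t$ are known. If $\delta=1$ and Assumption 5.3 holds, then also $c\,\Omega(1/N)\le R_2\le C\,\Omega(\Delta_N)$.*

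*(ii) If the sites are independent and uniform and $n\delta^2\ge C\log(nN)$, then with probability at least $1-1/(nN)$ over the sites,*
$$
R_2\asymp\Delta_N .
$$

*(iii) If the sites form a $q$-grid with $n=q^2\ge C$, then for every $\delta$,*
$$
R_2\asymp\Delta_N+n^{-\kappa}.
$$

*The upper bounds are attained by (3.1) with $\zeta^2=N^{-\kappa/(\kappa+1)}$.*

By part (i), the consistency criterion of Corollary 5.7 also holds under (N2) as $\Delta_N\to0$. The lower bounds in this theorem use i.i.d. Gaussian nuggets.

In part (ii), the displacements need only exceed the spacing $n^{-1/2}$ by a factor of order $\sqrt{\log(nN)}$. For example, let $\kappa=2$, $\sigma=1$, $\lambda^2=p$, $M^2\asymp T/\log T$ and $p=T=n^m$ with $m>1$. Random sites then have risk of order $n^{-1-m}$, and a grid has risk of order $n^{-2}$.

## 6 Summary

Under the assumptions of Section 5, drifting loading functions allow variables and time to substitute for stations. For a fixed network and displacements that fill the domain, the kriging error can be driven to zero exactly when no nonconstant plane wave $e_k$ is constant on the network. Waves that are nearly constant on the network determine the rate.

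Several questions remain. We have not treated $d>r$, non-periodic domains or non-rigid motion. For a fixed network under (N2), Theorem 5.8(i) settles consistency but only brackets the rate. Finally, (3.1) searches an exponentially large net, and we make no claim about efficient computation.

## References

Alon, N. and Y. Roichman (1994). Random Cayley graphs and expanders. *Random Structures & Algorithms* 5, 271–284.

Anderson, J. and I. R. King (2000). Toward high-precision astrometry with WFPC2. I. *Publ. Astron. Soc. Pacific* 112, 1360–1382.

Bendory, T., A. Jaffe, W. Leeb, N. Sharon and A. Singer (2020). Super-resolution multi-reference alignment. arXiv:2006.15354.

Ben-Ezra, M., Z. Lin and B. Wilburn (2007). Penrose pixels: super-resolution in the detector layout domain. *Proc. ICCV*.

Bigot, J. and X. Gendre (2013). Minimax properties of Fréchet means of discretely sampled curves. *Ann. Statist.* 41, 923–956.

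Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Chen, E. Y., X. Yun, R. Chen and Q. Yao (2020). Modeling multivariate spatial-temporal data with latent low-dimensional dynamics. arXiv:2002.01305.

Christensen, W. F. and Y. Amemiya (2001). Generalized shifted-factor analysis method for multivariate geo-referenced data. *Math. Geology* 33, 801–824.

Cox, D. R. and V. Isham (1988). A simple spatial-temporal model of rainfall. *Proc. R. Soc. A* 415, 317–328.

Fannjiang, A. (2018). Raster grid pathology and the cure. arXiv:1810.00852.

Huang, D., Q. Yao and R. Zhang (2016). Krigings over space and time based on latent low-dimensional structures. arXiv:1609.06789.

Johnstone, I. M. and M. Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32, 1781–1804.

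Lee, J. and M. L. Stein (2026). Advection-aligned block Vecchia inference for spatio-temporal Gaussian processes. arXiv:2611.08938.

Mengesha, T. (2012). Nonlocal Korn-type characterization of Sobolev vector fields. *Commun. Contemp. Math.* 14.

Robinson, D. and P. Milanfar (2006). Statistical performance analysis of super-resolution. *IEEE Trans. Image Process.* 15, 1413–1428.

Rowley, C. W. and J. E. Marsden (2000). Reconstruction equations and the Karhunen–Loève expansion for systems with symmetry. *Physica D* 142, 1–19.

Taylor, G. I. (1938). The spectrum of turbulence. *Proc. R. Soc. A* 164, 476–490.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vandewalle, P., L. Sbaiz, J. Vandewalle and M. Vetterli (2007). Super-resolution from unregistered and totally aliased signals using subspace methods. *IEEE Trans. Signal Process.* 55, 3687–3703.

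Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Proofs

Put $\alpha=\min(\kappa-1,1)$, and let $\nabla a$ be the $d\times2$ Jacobian of $a$. We use the identity
$$
x'a(\cdot+w+v)-y'a(\cdot+w)=(x-y)'a(\cdot+w)+\int_0^1x'\nabla a(\cdot+w+zv)\,v\,dz, \tag{A.1}
$$
in which $v$ is a shortest representative. We also use the following consequence of Jackson's theorem:
$$
\sum_{|k|\ge K}|\hat f_k|^2\le CK^{-2\kappa}\|f\|_{C^\kappa}^2\qquad(K\ge1). \tag{A.2}
$$
By Kantorovich duality and Jensen's inequality, Assumption 5.3 implies
$$
\Big|\int f\,d\mu-\int f\Big|\le C\eta^\alpha\|f\|_{C^\alpha}. \tag{A.3}
$$

### A.1 Loading functions

**Lemma A.1.** *There is a $C^1$-dense set of infinitely differentiable maps $a^0$ such that, for some $c_0>0$, conditions (5.1) and (5.2) hold throughout a $C^1$-neighbourhood of $a^0$.*

*Proof.* It suffices to approximate a trigonometric polynomial map $P$. Approximate $P$ in $C^1$ on the disc $|u|\le1/4$ by an ordinary polynomial map $\pi$. Add a small multiple of $(u_1u_2)^{m_j}$ to $\pi_j$, with large distinct $m_j$. This makes the $3d$ polynomials $\pi_j,\partial_1\pi_j,\partial_2\pi_j$ linearly independent.

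Let $\varphi$ be a smooth cutoff that equals $1$ for $|u|\le1/8$, equals $0$ for $|u|\ge1/4$, and is real analytic with values in $(0,1)$ in between. Put $a^0=P+\varphi(\pi-P)$.

Suppose $e_lf=\tilde f$ with $l\ne0$ and $f,\tilde f\in\mathcal V_{a^0}$. On the inner disc both functions are polynomials, and $e_l$ is not a rational function. So both vanish there, and hence everywhere. The largest correlation in (5.2) is therefore below one for each $l$. It tends to zero as $|l|\to\infty$ by the Riemann–Lebesgue lemma. This gives (5.2).

For $x\ne0$, the polynomial $x'\pi$ is nonconstant, so $x'(\pi-P)$ vanishes on no open set. Thus $x'a^0$ fails to be analytic exactly on the two circles. Consequently $x'a^0(\cdot+v)=y'a^0$ forces $x=y$ and $|x||v|=0$.

If (5.1) failed for every $c_0$, its left side would tend to zero along a sequence with $|x-y|+|x||v|=1$ and $v$ convergent. A nonzero limit of $v$ contradicts the preceding paragraph. A zero limit contradicts the linear independence of the $3d$ functions, by (A.1).

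Finally, (A.1) and this linear independence show that both inequalities persist, with a smaller constant, under small $C^1$ perturbations. ∎

For $a\in\mathcal A$, let $\mathcal C_a$ be the cone of all functions of the form (A.1).

**Lemma A.2.** *Under Assumption 5.3, every $f\in\mathcal C_a$ satisfies $\frac12\|f\|^2\le\|f\|_n^2\le2\|f\|^2$. In particular, $\|Ga(\cdot+v)\|_n\asymp|G|$ for every matrix $G$ with $d$ columns. For $0<z\le1$, the set $\{f\in\mathcal C_a:\|f\|_n\le1\}$ is covered by $(C/z)^C$ supremum-norm balls of radius $z$.*

*Proof.* By (5.1), $|x-y|+|xv'|\le\|f\|/c_0$. So (A.1) gives $\|f\|_{C^\alpha}\le C\|f\|$, and the norm comparison follows from (A.3) applied to $f^2$. For the covering bound, (A.1) expresses $f$ as an $\alpha$-Hölder function of the bounded finite-dimensional parameter $(x-y,xv',v,w)$. ∎

**Lemma A.3.** *Partition a square into $M^2\ge M_0^2$ cells of side $h$, and write $\operatorname{av}$ for the average over cells. For real $f\in C^\kappa$,*
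$$
\operatorname{av}\sup_Q|f|^2\le C\operatorname{av}\inf_Q|f|^2+Ch^{2\kappa}\|f\|_{C^\kappa}^2 .
$$

*Proof.* Cover the square by blocks of $M_0\times M_0$ cells, using each cell at most four times. On a block, $f$ is within $Ch^\kappa\|f\|_{C^\kappa}$ of a Taylor polynomial $\pi$ of degree less than $\kappa$. Let $S$ be the maximum of $|\pi|$ on the block. By Markov's polynomial inequality, $\pi$ oscillates by at most $C_\kappa S/M_0\le S/2$ on each cell. Hence $\inf_Q|\pi|\ge S/2$ on some cell of the block. Summing over blocks proves the claim. ∎

By summing over coordinates and sites, the lemma extends to vector-valued functions. It also extends to $v\mapsto\|f(\cdot,v)\|_n$ when the functions $f(s_i,\cdot)$ are uniformly bounded in $C^\kappa$.

### A.2 An inequality of Korn type

Write $\theta=(H,\psi)\in\mathbb R^{d\times d}\times\mathbb R^2$, and define $J(u)\theta=Ha(u)+\nabla a(u)\psi$. Apply (5.1) to difference quotients, one coordinate of $a$ at a time. Apply (5.2) to each coordinate and use the Cauchy–Schwarz inequality. For complex $\theta,\tilde\theta$ and $l\ne0$, this gives
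$$
\|J\theta\|\ge c_0|\theta|,\qquad|\langle e_lJ\theta,J\tilde\theta\rangle|\le(1-c_0)\|J\theta\|\|J\tilde\theta\|. \tag{A.4}
$$
For a square-integrable function $\theta(\cdot)$ on $\mathcal S$, define
$$
\mathcal Q_{J,\mu}(\theta)=\frac12\iiint\big|J(u)\{\theta(u-s)-\theta(u-s')\}\big|^2\,du\,d\mu(s)\,d\mu(s').
$$
Let $\mathcal E_\mu(\theta)$ be the same integral without $J(u)$. By Parseval's identity, $\mathcal E_\mu(\theta)=\sum_kg_k|\hat\theta_k|^2$.

The matrix $J(u)$ has a kernel at every $u$, so there is no pointwise lower bound on the first integrand in terms of the second. The next lemma gives one for the integrals. It is an analogue of the nonlocal Korn inequalities of elasticity (Mengesha, 2012).

**Lemma A.4.** *Under Assumptions 5.1 and 5.3, $\mathcal Q_{J,\mu}(\theta)\ge c_3\,\mathcal E_\mu(\theta)$ for every $\theta(\cdot)$, where $c_3=c_0^3/288$.*

*Proof.* Since $J$ is bounded in $C^\alpha$, there is a real trigonometric polynomial $J_0$, of degree at most a constant $K_0$ in each variable, with the following properties. It satisfies (A.4) with $c_0/2$ in place of $c_0$, and $\sup_u\|J(u)-J_0(u)\|_2\le\sqrt{c_3}$.

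We next reweight the sites. Seek $\phi$ in the span of $\{e_l:|l|_\infty\le4K_0\}$ with $\int\phi\,\bar e_l\,d\mu=\mathbb 1(l=0)$ for these $l$. The matrix of this linear system tends to the identity as $\eta\to0$. For small $\eta$, the solution is therefore unique, real, and between $1/2$ and $3/2$. So $\nu=\phi\mu$ is a probability measure that integrates these $e_l$ exactly.

Put $\nu_k=\int\bar e_k\,d\nu$ and $b_k=\|J_0\hat\theta_k\|$. Expanding the square gives
$$
\mathcal Q_{J_0,\nu}(\theta)=\iint|J_0(v+s)\theta(v)|^2\,d\nu(s)\,dv-\Big\|\sum_k\nu_ke_kJ_0\hat\theta_k\Big\|^2 .
$$
The measure $\nu$ integrates translates of $J_0'J_0$ exactly, so the first term equals $\sum_kb_k^2$. By (A.4), the subtracted term is at most
$$
\sum_k|\nu_k|^2b_k^2+\Big(1-\frac{c_0}2\Big)\sum_{0<|k-l|_\infty\le2K_0}|\nu_k||\nu_l|\,b_kb_l .
$$

For each $k$, the functions $\{e_l:|l-k|_\infty\le2K_0\}$ are orthonormal in $L^2(\nu)$. Bessel's inequality for the constant function $1$ gives
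$$
\sum_{l:\,0<|l-k|_\infty\le2K_0}|\nu_l|^2\le1-|\nu_k|^2 .
$$
Since $2|\nu_k||\nu_l|b_kb_l\le|\nu_l|^2b_k^2+|\nu_k|^2b_l^2$, the off-diagonal sum is at most $\sum_k(1-|\nu_k|^2)b_k^2$. Therefore
$$
\mathcal Q_{J_0,\nu}(\theta)\ge\frac{c_0}2\sum_k(1-|\nu_k|^2)b_k^2\ge\frac{c_0^3}8\,\mathcal E_\nu(\theta).
$$

The bounds on $\phi$ now give $\mathcal Q_{J_0,\mu}\ge(c_0^3/72)\,\mathcal E_\mu=4c_3\mathcal E_\mu$. By Minkowski's inequality,
$$
\mathcal Q_{J,\mu}^{1/2}\ge\mathcal Q_{J_0,\mu}^{1/2}-\sqrt{c_3}\,\mathcal E_\mu^{1/2}\ge\sqrt{c_3}\,\mathcal E_\mu^{1/2}.\qquad∎
$$

### A.3 Stability

For $a,\tilde a\in\mathcal A$, let
$$
\ell(v)=\min_{G\in\mathbb R^{d\times d},\ \psi\in\mathcal S}\|a(\cdot+v)-G\tilde a(\cdot+v+\psi)\|_n .
$$
The next lemma replaces the minimizer by a near-minimizer that is smooth in $v$.

**Lemma A.5.** *Under Assumption 5.3, there is a constant $\ell_0>0$ with the following property. If $\ell(v_0)\le\ell_0$ for some $v_0$, there exist $b=G_0\tilde a(\cdot+\psi_0)$, a matrix function $\chi$ and a closed ball $\Theta$ about $0$ such that $\|b\|_{C^\kappa}+\|\chi\|_{C^\kappa}\le C$. Moreover, with*
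$$
\Phi(u,\theta)=(I+H)\,b(u+\psi),\qquad F(v,\theta)=\int\chi(s+v)'\{\Phi(s+v,\theta)-a(s+v)\}\,d\mu(s),
$$
*the following statements hold.*

*(a) $\|\partial_\theta\Phi(u,\theta)-J(u)\|_2\le\sqrt{c_3}/2$ on $\mathcal S\times\Theta$.*

*(b) $F(v,\cdot)$ has a zero $\theta(v)\in\Theta$, with $\|\theta(\cdot)\|_{C^\kappa}\le C$ and $|\theta-\theta(v)|\le C|F(v,\theta)|$ for all $\theta\in\Theta$. The average $\int F(v,\cdot)\,dv$ has a zero $\bar\theta\in\Theta$.*

*(c) The residual $\rho(s,v)=a(s+v)-\Phi(s+v,\theta(v))$ satisfies $\|\rho(\cdot,v)\|_n\le C\ell(v)$ and $\|\rho(s,\cdot)\|_{C^\kappa}\le C$.*

*Proof.* Let $(G_0,\psi_0)$ attain $\ell(v_0)$. Lemma A.2 gives $|G_0|\le C$, so $b$ is bounded in $C^\kappa$. Assumption 5.3 gives $\|a-b\|^2\le\ell_0^2+C\eta$. Bounded subsets of $C^\kappa$ are relatively compact in $C^1$. Hence $\omega=\|a-b\|_{C^1}$ tends to zero uniformly as $\ell_0,\eta\to0$. For small $\omega$ we have $\|x'b\|\ge c_0|x|/2$ for all $x$, so $|G_0^{-1}|\le C$.

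Fix a small constant $\eta_1\le\sqrt{c_3}/2$. For $|\theta|\le1$,
$$
\|\partial_\theta\Phi(u,\theta)-J(u)\|_2\le C(\omega+|\theta|^\alpha).
$$
Choose the radius $\varrho\le1$ of $\Theta$, and then $\ell_0$ and $\eta$, so that the right side is at most $\eta_1$ on $\Theta$. This proves (a).

Let $\chi$ be a trigonometric polynomial of bounded degree that is uniformly within $\eta_1$ of $J$. By (A.3), $\partial_\theta F$ is within $C(\eta_1+\eta^\alpha)$ of $W=\int J'J\succeq c_0^2I$, with $C$ independent of $\eta_1$. So $\theta\mapsto\theta-W^{-1}F(v,\theta)$ is $\frac12$-Lipschitz on $\Theta$. It moves $0$ by at most $C\omega\le\varrho/4$. It therefore has a unique fixed point $\theta(v)$, which is interior, and $|\theta-\theta(v)|\le2|W^{-1}F(v,\theta)|$. The same argument applies to the average of $F$.

The function $F$ is bounded in $C^\kappa(\mathcal S\times\Theta)$. The implicit function theorem gives $\nabla\theta=-(\partial_\theta F)^{-1}\partial_vF$ at $(v,\theta(v))$. Induction on the order of differentiation then bounds $\theta(\cdot)$ in $C^\kappa$. This proves (b) and the smoothness claim in (c).

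Now let $(G,\psi)$ attain $\ell(v)$. Since $\ell(v)\le C\omega$,
$$
\|G\tilde a(\cdot+v+\psi)-G_0\tilde a(\cdot+v+\psi_0)\|_n\le C\omega .
$$
Lemma A.2 and (5.1), applied to each row, give $|G-G_0|+|\psi-\psi_0|\le C\omega$. Thus $G\tilde a(\cdot+\psi)=\Phi(\cdot,\theta^*)$ for some $\theta^*\in\Theta$. By (b), $|\theta^*-\theta(v)|\le C|F(v,\theta^*)|\le C\ell(v)$. As $\Phi$ is Lipschitz in $\theta$, (c) follows. ∎

**Proof of Theorem 5.5.** Lemma A.2 gives
$$
\mathcal D(\xi,\tilde\xi)\le\mathcal D(\xi,0)+\sqrt2\,\mathcal D_n(\tilde\xi,0)\le C+C\sqrt\Delta .
$$
Also $\|a\|\le C$. So we may assume that $\Delta$ is below a small constant. Write $\Gamma_t=BX_t'$.

*Step 1: the residual is small.* When $\|X_t\|_{\min}>0$, the matrix $\Gamma_t$ has a left inverse of spectral norm $1/\|X_t\|_{\min}$. Applying it to $\xi_t-\tilde\xi_t$ shows that
$$
\|X_t\|_{\min}\,\ell(v_t)\le\|\xi_t-\tilde\xi_t\|_n .
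$$
Assumption 5.2 then gives $\operatorname{av}\inf_Q\ell^2\le\Delta/c_1$. Hence Lemma A.5 applies, and Lemma A.3 yields
$$
\delta^{-2}\int_V\|\rho(\cdot,v)\|_n^2\,dv\le C\Delta. \tag{A.5}
$$
In the next two steps we find a constant $\theta^\circ\in\Theta$ for which $f=a-\Phi(\cdot,\theta^\circ)$ is small.

*Step 2: case (i).* With $u=s+v$, inequality (A.5) reads
$$
\iint|a(u)-\Phi(u,\theta(u-s))|^2\,du\,d\mu(s)\le C\Delta. \tag{A.6}
$$
Comparing two sites eliminates $a(u)$:
$$
\iiint|\Phi(u,\theta(u-s))-\Phi(u,\theta(u-s'))|^2\,du\,d\mu(s)\,d\mu(s')\le C\Delta .
$$
By Lemma A.5(a) and the convexity of $\Theta$,
$$
|J(u)(\theta-\tilde\theta)|\le|\Phi(u,\theta)-\Phi(u,\tilde\theta)|+\tfrac12\sqrt{c_3}\,|\theta-\tilde\theta|\qquad(\theta,\tilde\theta\in\Theta).
$$
So $\mathcal Q_{J,\mu}(\theta)^{1/2}\le C\sqrt\Delta+\frac12\sqrt{c_3}\,\mathcal E_\mu(\theta)^{1/2}$. Lemma A.4 absorbs the last term, and we obtain
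$$
\sum_kg_k|\hat\theta_k|^2\le C\Delta .
$$

Define $K\ge1$ by $K^{-2\kappa}=\Omega(\Delta)$. For $0<|k|<K$, definition (2.2) forces $g_k\ge\Delta/\Omega(\Delta)$. Using (A.2) for the remaining frequencies, we get $\|\theta-\hat\theta_0\|^2\le C\Omega(\Delta)$. Take $\theta^\circ=\hat\theta_0$, which lies in $\Theta$ by convexity. Then (A.6) gives
$$
\|f\|^2\le C\{\Delta+\Omega(\Delta)\}.
$$

*Step 3: case (ii).* For a small constant $c_2$, put $K=\exp(c_2^2n\delta^2/16)$. Consider the event that Assumption 5.3 holds and
$$
c\delta^2\le\mu(u-V)\le C\delta^2\ \text{ for all }u,\qquad|\mu_k|\le c_2\delta\ \text{ for }0<|k|<K. \tag{A.7}
$$
We bound the failure probability of each part.

- Assumption 5.3 fails with probability at most $Ce^{-cn}$, by Hoeffding's inequality on a fixed fine partition.
- Partition $\mathcal S$ into squares of side $1/\lceil2/\delta\rceil$. Each set $u-V$ contains the interior of one of them and meets a bounded number. By Chernoff's bound, the first part of (A.7) fails with probability at most $C\delta^{-2}e^{-cn\delta^2}$.
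- As in Alon and Roichman (1994), random points have small Fourier coefficients. By Hoeffding's inequality, the second part fails with probability at most $36K^2e^{-c_2^2n\delta^2/4}$.

Since $n\delta^2\ge C\log(en)$, the event has the required probability.

Take $\theta^\circ=\bar\theta$, so that $\chi'f$ has mean zero. The Fourier coefficients of $F(\cdot,\bar\theta)$ are $-\mu_k\widehat{(\chi'f)}_k$. By (A.7) and (A.2),
$$
\|F(\cdot,\bar\theta)\|^2\le Cc_2^2\delta^2\|f\|^2+CK^{-2\kappa}.
$$
Lemma A.5 gives $\|f(\cdot+v)\|_n\le\|\rho(\cdot,v)\|_n+C|F(v,\bar\theta)|$. Moreover,
$$
\delta^{-2}\int_V\|f(\cdot+v)\|_n^2\,dv=\delta^{-2}\int|f(u)|^2\mu(u-V)\,du\asymp\|f\|^2. \tag{A.8}
$$
Combining these facts with (A.5),
$$
\|f\|^2\le C\Delta+Cc_2^2\|f\|^2+C\delta^{-2}K^{-2\kappa},
$$
where $C$ does not depend on $c_2$. Choose $c_2$ so that $Cc_2^2\le1/2$. Since $\delta^{-2}\le n$, it follows that $\|f\|^2\le C(\Delta+e^{-cn\delta^2})$.

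*Step 4: the field.* The function $a-f$ has the form $G\tilde a(\cdot+\psi)$, so the claim about loading functions is proved. Put $\xi_t^*=\Gamma_t(a-f)(\cdot+v_t)$. Then $\mathcal D^2(\xi,\xi^*)\le\|f\|^2/c_1$. Relation (A.8) also holds in case (i). By Assumption 5.2 and Lemma A.3,
$$
\mathcal D_n^2(\xi,\xi^*)\le c_1^{-1}\operatorname{av}\sup_{v\in Q}\|f(\cdot+v)\|_n^2\le C\|f\|^2+Ch^{2\kappa}.
$$
Every coordinate of $\xi_t^*-\tilde\xi_t$ lies in $\mathcal C_{\tilde a}$. Lemma A.2 therefore gives
$$
\mathcal D^2(\xi^*,\tilde\xi)\le2\mathcal D_n^2(\xi^*,\tilde\xi)\le C(\Delta+\|f\|^2).
$$
The triangle inequality completes the proof. ∎

### A.4 The fit at the stations

For a subset $U$ of a Euclidean unit ball, let $w(U)=\mathbb E\sup_{u\in U}|\langle g,u\rangle|$, with $g$ standard Gaussian. We use three results from Vershynin (2018, Chapter 8).

- *Dudley's inequality.* If $U$ has covering numbers at most $(C/z)^C$ at radius $z\le1$, then the supremum above has bounded second moment.
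- *Chevet's inequality.* The set $\{x\otimes u:x\in\mathbb R^p,\ |x|\le1,\ u\in U\}$ has width at most $C\{\sqrt p+w(U)\}$.
- *Talagrand's comparison.* If $\mathbb E e^{\langle u,\varepsilon\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$, then $\sup_U|\langle u,\varepsilon\rangle|\le C\sigma\{w(U)+z\}$ with probability at least $1-2e^{-z^2}$.

Also, $\log|\mathcal A_\zeta|\le C\zeta^{-2/\kappa}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**Lemma A.6.** *Let $\xi\in\mathcal F$ and let Assumption 5.3 hold. Under (N1) with $\zeta=\tau$, we have $\mathbb E\,\mathcal D_n^2(\hat\xi,\xi)\le C\tau^2$. Under (N2) with $\zeta^2=N^{-\kappa/(\kappa+1)}$, we have $\mathbb E\,\mathcal D_n^2(\hat\xi,\xi)\le C\Delta_N$.*

*Proof.* For $b\in\mathcal A_\zeta$, let $\xi^b$ be a $\mathcal D_n$-nearest point to $\xi$ in $\mathcal F_b$. Choose $b_0$ within $\zeta$ of $a$, so that $\mathcal D_n(\xi^{b_0},\xi)\le C\zeta$. Put
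$$
\Lambda(f)=(\lambda nT)^{-1}\sum_{i,t}\varepsilon_t(s_i)'f_t(s_i).
$$
By (3.1),
$$
\mathcal D_n^2(\hat\xi,\xi)\le C\zeta^2+2\Lambda(\hat\xi-\xi^{b_0}).
$$
We will find $Z$ with $|\Lambda(\hat\xi-\xi^{b_0})|\le CZ\{\mathcal D_n(\hat\xi,\xi)+\zeta\}$. It then follows that $\mathcal D_n^2(\hat\xi,\xi)\le C(\zeta^2+Z^2)$.

At each site, the $p\times T$ matrix of values of $\hat\xi-\xi^{b_0}$ has rank at most $2r$. Under (N1) we may therefore take $Z^2=(\lambda^2nT)^{-1}\sum_i\|E_i\|_2^2$, which has mean at most $\tau^2$.

Under (N2), let $Z$ be the supremum of $|\Lambda(f)|/\mathcal D_n(f,0)$ over
$$
f\in\bigcup_{b\in\mathcal A_\zeta}\big[(\mathcal F_b-\mathcal F_b)\cup\{\xi^b-\xi^{b_0}\}\big],
$$
with $0/0=0$. This choice works because $\hat\xi-\xi^{b_0}=(\hat\xi-\xi^{\hat a})+(\xi^{\hat a}-\xi^{b_0})$ and $\mathcal D_n(\xi^{\hat a},\xi)\le\mathcal D_n(\hat\xi,\xi)$.

Identify functions with their values at the sites. Let $U$ be the intersection of the product cone $\mathcal C_b^T$ with the unit ball of $\mathbb R^{nT}$. The Gaussian supremum over $U$ is at most the root sum of squares of the $T$ suprema over unit vectors of $\mathcal C_b$. Lemma A.2 and Dudley's inequality give $w(U)\le C\sqrt T$.

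A unit vector in $\mathcal F_b-\mathcal F_b$ is a sum of at most $2r$ terms $x\otimes u$ with $|x|=1$ and $u\in U$. By Chevet's inequality, these unit vectors form a set of width at most $C\sqrt{p+T}$. Talagrand's comparison and a union bound over $b$ give
$$
\mathbb EZ^2\le C\,\frac{p+T+\log|\mathcal A_\zeta|}{N}\le C\Delta_N.\qquad∎
$$

### A.5 Minimax risks

We use Le Cam's and Assouad's lemmas in the following form (Tsybakov, 2009, Chapter 2). Suppose fields are indexed by $\{\pm1\}^m$, $m\ge1$, with $\mathcal D^2$ at least $z$ times the Hamming distance. If the Kullback–Leibler divergence between neighbours is at most $C$, then the minimax risk is at least $cmz$.

Let $B^0=(I_r,0)'$, $X^0=(I_d,0)$ and $\Gamma^0=B^0X^{0\prime}$. Let $w_1,\dots,w_T$ visit, once or twice each, the centres of a partition of $V$ into $\lfloor\sqrt T\rfloor^2$ equal squares.

Let $\Psi$ be a homeomorphism of $\mathcal S$ that preserves $V$ and equals the identity plus a $\frac1{10}$-Lipschitz vector field. The preimage of a cell under $\Psi$ contains a disc of radius $0.45h$ and lies in a disc of radius $0.79h$. For large $M_0$, each cell therefore contains between $T/(4M^2)$ and $4T/M^2$ of the points $\Psi(w_t)$. Thus $v_t=\Psi(w_t)$ and $X_t=z_tX^0$ satisfy Assumption 5.2 whenever $|z_t-1|\le1/4$.

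**Lemma A.7.** *Suppose either that $\delta=1$ and $k\ne0$, or that the sites form a $q$-grid and $k=(q,0)$. For $0<\beta\le c|k|^{-\kappa}$, there are $\xi,\tilde\xi\in\mathcal F$ with*
$$
\mathcal D^2(\xi,\tilde\xi)\ge c\beta^2,\qquad\mathcal D_n^2(\xi,\tilde\xi)\le C\beta^2g_k .
$$

*Proof.* Let $\mathbf e=(1,0)'$. Put $z_0=0$ in the first case and $z_0=\cos(\pi q\delta)$ in the second. Define
$$
\Psi(w)=w+\beta\{\operatorname{Re}(\mu_ke_k(w))-z_0\}\mathbf e,\qquad
\tilde a(u)=a^0\big(u+\beta\{\operatorname{Re}e_k(u)-z_0\}\mathbf e\big).
$$
The perturbation in $\Psi$ has Lipschitz constant at most $2\pi\beta|k|\le1/10$. In the first case $V=\mathcal S$. In the second case $\mu_k=1$, and $\Psi$ acts on the first coordinate as an increasing map that fixes $\pm\delta/2$. So $\Psi$ preserves $V$ in both cases. Since $a^0$ is smooth, $\|\tilde a-a^0\|_{C^\kappa}\le C\beta|k|^\kappa$, and hence $\tilde a\in\mathcal A$.

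Take $\xi_t=\Gamma^0a^0(\cdot+\Psi(w_t))$ and $\tilde\xi_t=\Gamma^0\tilde a(\cdot+w_t)$. At location $s$, the two arguments of $a^0$ differ by
$$
\beta\operatorname{Re}\{(e_k(s)-\mu_k)e_k(w_t)\}\,\mathbf e .
$$
As $\|e_k-\mu_k\|_n^2=g_k$, the bound on $\mathcal D_n$ follows. Taylor's formula gives
$$
\|\xi_t-\tilde\xi_t\|\ge\beta\min_{|z|\le1}\|(\operatorname{Re}e_k-z)\,\partial_1a^0\|-C\beta^2 .
$$
By (5.1), $\partial_1a^0\not\equiv0$, so the minimum is positive for each $k\ne0$. Its square tends to $\|\partial_1a^0\|^2/2$ as $|k|\to\infty$, by the Riemann–Lebesgue lemma. It is therefore bounded below uniformly in $k$. ∎

**Proof of Theorem 5.6.** Theorem 5.5(i), (2.3) and Lemma A.6 give
$$
\mathbb E\,\mathcal D^2(\hat\xi,\xi)\le C\,\mathbb E\Delta+C\,(1+\mathbb E\Delta/\tau^2)\,\Omega(\tau^2)\le C\,\Omega(\tau^2).
$$

For the lower bound, fix $k\ne0$ and take the pair in Lemma A.7 with $\beta^2=c\min\{|k|^{-2\kappa},\tau^2/(ng_k)\}$. Let $U_i$ be the $p\times T$ matrix of values of $\xi-\tilde\xi$ at $s_i$. Under both hypotheses, let
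$$
E_i=\tau\lambda\sqrt T\,Z_i\,U_i/|U_i|,
$$
with independent standard normal $Z_i$, and with $E_i=0$ if $U_i=0$. This nugget satisfies (N1). The divergence between the two laws of the data is $n\mathcal D_n^2(\xi,\tilde\xi)/(2\tau^2)\le C$. Hence $R_1\ge c\beta^2$, and we take the supremum over $k$. The last claim follows from $\Omega(\tau^2)\le n\,\Omega(\tau^2/n)$. ∎

**Proof of Corollary 5.7.** (i) We have $g_k=0$ exactly when $k\cdot(s_i-s_1)\in\mathbb Z$ for all $i$. Hence $\Omega(x)\to K_*^{-2\kappa}$ as $x\to0$. By Kronecker's theorem, $K_*=\infty$ exactly when the differences generate a dense subgroup.

(ii) Let $[x]$ denote the distance from $x$ to $\mathbb Z$. The origin is a site, and
$$
g_k=\frac1{2n^2}\sum_{i,i'}|e_k(s_i)-e_k(s_{i'})|^2 .
$$
So $g_k\asymp\max_i[k\cdot s_i]^2$, with constants depending on $n$. This quantity is bounded below for $k\notin q\mathbb Z^2$. For $k=ql$ it equals $m(l)^2$, where $m(l)=\max_{i\le j}[l\cdot qu_i]$ and $u_1,\dots,u_j$ are the extra stations.

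For an integer $K\ge1$, divide $[0,1)^j$ into $\lfloor K^{2/j}\rfloor^j$ equal boxes. Two of the $(K+1)^2$ points $(l\cdot qu_i\bmod1)_{i\le j}$, $l\in\{0,\dots,K\}^2$, share a box. So some $l\ne0$ has $|l|_\infty\le K$ and $m(l)\le2K^{-2/j}$. Thus
$$
\Omega(x)\ge c_n\min(K^{-2\kappa},xK^{4/j}).
$$
Balancing the two terms gives $\Omega(x)\ge c_nx^{\kappa j/(\kappa j+2)}$ for $x\le1$.

Conversely, fix $\vartheta>2/j$. The positions with $m(l)\le|l|^{-\vartheta}$ have measure at most $(2|l|^{-\vartheta})^j$, which is summable over $l\ne0$. By the Borel–Cantelli lemma, almost every position satisfies $\inf_{k\ne0}|k|^{2\vartheta}g_k>0$. For such positions, $\Omega(x)=O(x^{\kappa/(\kappa+\vartheta)})$. Let $\vartheta\downarrow2/j$ along a sequence and apply Theorem 5.6. ∎

**Proof of Theorem 5.8.** *Upper bounds.* In (i) and (ii), combine Lemma A.6, Theorem 5.5 and (2.3). In (ii), the condition on $n\delta^2$ ensures that $e^{-cn\delta^2}\le1/(nN)\le\Delta_N$.

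In (iii), apply Lemma A.3 to each coordinate of $\xi_t-\hat\xi_t$, on the partition of $\mathcal S$ into $q^2$ squares containing one site each. This gives
$$
\mathcal D^2(\xi,\hat\xi)\le C\,\mathcal D_n^2(\xi,\hat\xi)+Cn^{-\kappa}\,\frac1T\sum_t(|X_t|^2+|\hat X_t|^2).
$$
By Assumption 5.2 and Lemma A.2, the last average is at most $C\{1+\mathcal D_n^2(\xi,\hat\xi)\}$. Lemma A.6 completes the bound.

*Lower bounds.* Take i.i.d. Gaussian nuggets of variance $\sigma^2$, so that the divergence between two fields is $N\mathcal D_n^2/2$. For $\delta=1$, Lemma A.7 with $\beta^2=c\min\{|k|^{-2\kappa},1/(Ng_k)\}$ gives $R_2\ge c\,\Omega(1/N)$. On a grid, $g_{(q,0)}=0$, and the same lemma gives $R_2\ge cq^{-2\kappa}=cn^{-\kappa}$.

It remains to prove $R_2\ge c\Delta_N$ with $v_t=w_t$ known. We perturb one component of $(B^0,X^0,a^0)$ at a time.

1. Take $X_t=(1\pm\beta)X^0$ with $\beta^2=cT/N$. Each sign contributes order $\beta^2/T$ to $\mathcal D^2$ and has divergence at most $CN\beta^2/T$. Hence $R_2\ge cT/N$.

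2. If $p>r$, replace the last $p-r$ entries of the first column of $B^0$ by $\pm\beta$, with $\beta^2=c/N$. Adjust its first entry to keep unit length. Each sign contributes order $\beta^2$ and has divergence at most $CN\beta^2$. Hence $R_2\ge c(p-r)/N$.

3. Divide $\mathcal S$ into $K^2$ equal squares, with $K=\lceil N^{1/(2\kappa+2)}\rceil$. At least half of them contain a fraction at most $2/K^2$ of the $nT$ points $s_i+w_t$. On each of these squares, add to $a_1^0$ a rescaled smooth bump of height $\pm cK^{-\kappa}$. The resulting functions lie in $\mathcal A$. Each sign contributes order $K^{-2\kappa-2}$ and has divergence at most $CNK^{-2\kappa-2}$. Hence $R_2\ge cN^{-\kappa/(\kappa+1)}$.

Since $r$ is fixed, the largest of these three bounds is at least $c\Delta_N$. ∎
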